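# Distributed Power Control with Rate Requirements in Multi-Carrier Uplinks: Tractable with One Receive Antenna, Intractable with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether users who share a receiver, and who trade radiated power against a rate requirement, can settle on an equilibrium. When users value rate linearly, the multiple access channel (MAC) has a concave potential and the answer is yes for any number of antennas. Rate requirements destroy this potential, and we show that the answer then depends on the number of receive antennas. With one antenna and arbitrary concave rate utilities, the equilibrium is unique for almost every channel. Moreover, for every channel, a distributed update reaches an $\varepsilon$-equilibrium in a number of frames that is polynomial in $1/\varepsilon$ and polylogarithmic in the size of the network. With two antennas, finding an $\varepsilon$-equilibrium is PPAD-hard for a constant $\varepsilon$, even when every equilibrium meets every requirement. Finally, we construct a static two-antenna MAC in which matrix exponential learning oscillates forever and misses, in a constant fraction of frames, requirements that are met at every equilibrium.

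## I. Introduction

The uplink of a single cell looks like the most benign setting for distributed power control. All transmitters are heard by the same receiver, so they all react to the same received signal. One therefore expects selfish adaptation to behave better there than in a general interference network.

Two lines of work support this expectation. On a single carrier, the iteration of Foschini and Miljanic [2] meets any feasible set of rate targets with minimum power, and this extends to MMSE receivers [3], [4]. On several carriers, users who maximize their rate, or their rate minus a power price, jointly maximize a concave potential. This structure underlies the convergence of iterative water-filling and of exponential learning in the MAC [5]–[8].

Much less is known when there are both rate targets and several carriers. The closest results are those of Pang, Scutari, Facchinei and Wang [9], who give sufficient conditions for existence, uniqueness and convergence in parallel interference channels. In a MAC with targets $R_u^*$, their conditions require $\sum_u(1-e^{-R_u^*})<1$, which means that all users would fit on a single subcarrier. The NP-hardness of spectrum management [10] concerns global optima and says nothing about equilibria.

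Stiakogiannakis, Mertikopoulos and Touati [1] proposed a model that covers both kinds of users. Each user minimizes transmit power minus a concave function $\phi$ of its rate, and a hinge-shaped $\phi$ encodes a rate requirement. They proved that matrix exponential learning (MXL) has no regret for this loss. They also remarked, without proof, that MXL reaches a socially optimal state when all users run it in a static MAC. For nonlinear $\phi$, however, the potential is no longer available. This leads to our question: *is a common receiver still enough to make power control well behaved when users have rate requirements?*

### Summary of results and paper outline

The answer changes between one and two receive antennas.

- *One antenna.* For arbitrary concave utilities and at any load, the equilibrium is unique for almost every channel (Theorem 1). For every channel, a distributed update quickly finds an approximate equilibrium (Theorem 2).
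- *Two antennas.* Uniqueness already fails with two users, and finding an approximate equilibrium is PPAD-hard (Theorem 3). MXL itself can oscillate forever (Theorem 4), so the remark in [1] does not hold for rate requirements.

Several ingredients come from elsewhere. Theorem 1 extends the uniqueness result of [6] for rate maximization and reuses its observation that generic equilibria are supported on forests. Our algorithm is a damped form of proportional response for markets [11], [12]. The negative results rest on the near–far resistance of linear multiuser receivers [13], and the reduction starts from the Pure-Circuit problem [14]. Unequal shares of a common resource have also been used to create one-way influence in network Cournot games [15]. The orbit in Theorem 4 resembles that of fictitious play in Jordan's three-player game [16].

Section II presents the model, and Sections III and IV treat one and two antennas respectively. The proofs of the theorems are collected in the Appendix.

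## II. System Model and Problem Formulation

Consider $U$ single-antenna users who transmit over $K$ subcarriers to a receiver with $N$ antennas. User $u$ has a static channel $\mathbf h_{uk}\in\mathbb C^N$ on subcarrier $k$ and chooses powers $q_{uk}\ge0$ with $\sum_kq_{uk}\le P_u$. We call subcarrier $k$ *usable* by $u$ if $\mathbf h_{uk}\neq0$. With unit noise, the received covariance is

$$\mathbf S_k=\mathbf I+\sum\nolimits_u q_{uk}\mathbf h_{uk}\mathbf h_{uk}^\dagger .\tag{1}$$

As in [1], interference is treated as noise. The rate of user $u$ is then

$$R_u=\sum\nolimits_k\log(1+\tilde g_{uk}q_{uk}),\qquad \tilde g_{uk}=\mathbf h_{uk}^\dagger\big(\mathbf S_k-q_{uk}\mathbf h_{uk}\mathbf h_{uk}^\dagger\big)^{-1}\mathbf h_{uk},\tag{2}$$

and its marginal rate on subcarrier $k$ is

$$a_{uk}=\frac{\partial R_u}{\partial q_{uk}}=\mathbf h_{uk}^\dagger\mathbf S_k^{-1}\mathbf h_{uk}=\frac1{q_{uk}+1/\tilde g_{uk}}.\tag{3}$$

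Each user minimizes the loss of [1],

$$\ell_u(q)=\sum\nolimits_kq_{uk}-\phi_u(R_u),\tag{4}$$

where $\phi_u$ is concave, nondecreasing and Lipschitz. A *best-effort* user has a linear $\phi_u$. A user with a *rate requirement* $R_u^*$ has

$$\phi_u(R)=-\lambda_u[R_u^*-R]_+ .\tag{5}$$

A profile is an *$\varepsilon$-equilibrium* if no user can lower its loss by more than $\varepsilon$ by changing its own powers. It is an *equilibrium* if this holds with $\varepsilon=0$. Equilibria exist because each loss is continuous and convex in the user's own powers [17].

By the KKT conditions, $q$ is an equilibrium if and only if every user has a supergradient $\psi_u\in\partial\phi_u(R_u)$ and a multiplier $\nu_u\ge0$, zero unless its power budget is exhausted, such that the *water level* $\mu_u=\psi_u/(1+\nu_u)$ satisfies

$$\mu_ua_{uk}\le1,\ \text{ with equality if }q_{uk}>0.\tag{6}$$

Equivalently, $q_{uk}=[\mu_u-1/\tilde g_{uk}]_+$.

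In this setting, the algorithm of [1] reads

$$Y_{uk}(n)=Y_{uk}(n-1)+\psi_u(n)a_{uk}(n)-1,\qquad q_{uk}(n+1)=\frac{P_u\,e^{\eta_nY_{uk}(n)}}{1+\sum_le^{\eta_nY_{ul}(n)}}.\tag{MXL}$$

Here $Y(0)=0$, $\eta_0=\eta$, $\eta_n=\eta/\sqrt n$, and $\psi_u(n)$ is any supergradient of $\phi_u$ at the rate achieved in frame $n$.

*Remark 1.* If $\phi_u(R)=\lambda_uR$ for all $u$, then (6) is the optimality condition for maximizing the concave function $\sum_k\log\det\mathbf S_k-\sum_{u,k}q_{uk}/\lambda_u$. Equilibria can then be found by convex programming for every $N$.

*Remark 2.* In the hard-constrained game of [9], each user minimizes power subject to $R_u\ge R_u^*$. By (6), any solution of that game is an equilibrium for (5) once $\lambda_u$ and $P_u$ are large enough.

## III. Power Control with One Receive Antenna

In this section, $N=1$ and $g_{uk}=|h_{uk}|^2$. Transmitters with several antennas are covered as well, since they optimally beamform along their channel.

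### A. Uniqueness of equilibrium

**Theorem 1.** *Let $N=1$, and fix the functions $\phi_u$, the budgets $P_u$ and the set of usable pairs $(u,k)$. For Lebesgue-almost every choice of the nonzero gains, the equilibrium is unique.*

*Proof:* See Appendix A. ∎

*Remark 3.* Applying Theorem 1 with integer $\lambda_u$ and $P_u$, and using Remark 2, shows that the hard-constrained game has at most one solution in almost every single-antenna MAC. No condition on the load is needed.

### B. A distributed algorithm

Assume that, for some $L\ge1$, every $\phi_u$ is $L$-Lipschitz, every $P_u\le L$, and every nonzero gain lies in $[1/L,L]$. The lower bound is harmless because a gain below $1/L$ is never worth using. Given $\varepsilon\in(0,1)$, set

$$\delta=\frac{\varepsilon}{8L^2},\qquad \gamma=\frac{\delta^2}{2L^3},\qquad \tau=\frac{\varepsilon}{24L^3\log(1+K)},$$

and smooth the marginal utility as follows:

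$$\pi_u(R)=\delta+\frac{\phi_u(\bar R+\delta)-\phi_u(\bar R)}{\delta},\qquad \bar R=\min\{R,L^2\}.$$

Each user starts with power $P_u/(1+K)$ on each usable subcarrier and stays silent on the others. After every frame, it updates the powers on its usable subcarriers by *damped proportional response*:

$$\hat q_{uk}=q_{uk}\Big[\pi_u(R_u)\,a_{uk}\,(P_u/q_{uk})^\tau\Big]^\gamma,\qquad q_{uk}^+=\frac{\hat q_{uk}}{\max\{1,\sum_l\hat q_{ul}/P_u\}}.\tag{DPR}$$

The main difference from (MXL) is that log-powers move by the logarithm of the marginal benefit $\pi_ua_{uk}$. By (2) and (3), the only feedback that a user needs is its own SINR on each subcarrier.

**Theorem 2.** *Let $N=1$. For every channel satisfying the above bounds, the iterates of (DPR) converge, and all iterates after*

$$\mathcal O\big(L^{10}\varepsilon^{-3}\log^2(2LUK/\varepsilon)\big)$$

*frames are $\varepsilon$-equilibria.*

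*Proof:* See Appendix B. ∎

*Remark 4.* The proof uses no potential. With one antenna, $\log a_{uk}=\log g_{uk}-\log S_k$, so the state reduces to one number per user and one per subcarrier. In these coordinates, the update preserves order.

## IV. Power Control with Two Receive Antennas

### A. One-way interference at a common receiver

A two-antenna receiver nulls a very strong user when it decodes a weak one, so the weak user hardly notices the strong user's power. The strong user's rate still depends on the weak one. Interference can thus be almost one-directional, even at a common receiver.

To quantify this, consider a subcarrier that carries:

- a *sensor*, with channel $\sqrt G\,\mathbf e_2$ and power $z$;
- an *inverter*, with channel $(1,\beta)^{\mathsf T}$ and power $r$;
- *input* users, with channel $\mathbf e_1$ and total power $p$;
- additional interference of received power $\zeta\ge0$ on the second antenna.

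Put $s=1+p+r$ and $J=1+\zeta+\beta^2r(1+p)/s$. For real $\mathbf h$, block inversion gives

$$\mathbf S=\begin{pmatrix}s&\beta r\\ \beta r&1+\zeta+\beta^2r+Gz\end{pmatrix},\qquad \mathbf h^\dagger\mathbf S^{-1}\mathbf h=\frac{h_1^2}{s}+\frac{(h_2-h_1\beta r/s)^2}{J+Gz}.$$

The sensor therefore has

$$\tilde g=\frac GJ,\qquad 1+\zeta+\frac{\beta^2r}{1+r}\le J\le1+\zeta+\beta^2r.\tag{7}$$

The inverter and every input user have

$$\frac1s\le a\le\frac1s+\frac{\beta^2}{Gz},\tag{8}$$

and input users also have $a\le\tilde g\le1$.

For large $G$, the inputs and the inverter compete as if the sensor were absent. A strong input drives the inverter away. This relieves the sensor and lowers the sensor's power on its other subcarriers, where it can act as an input. The subcarrier thus behaves as a NOR gate.

*Example (two equilibria).* Let $U=K=2$, and let each user be the sensor on one subcarrier and the inverter on the other. Use (5) with $\lambda\ge2$, $P=2\lambda$, $\beta=4\lambda$, $G=8\beta^2$ and $R^*=\log(1+G/2)$.

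The profile $z=1/2$, $r=0$ meets both requirements. It is an equilibrium because $\mu=1/2+1/G\le3/4$, while $a\le5/4$ on the unused subcarrier.

Now take an equilibrium for the linear utilities $\lambda R$. The budgets are slack, so $\mu=\lambda$. Hence $z=\lambda-J/G\ge1$, the inverter has $\tilde g=1+\beta^2/(1+Gz)\in[1,2]$, and $r\ge\lambda-1$. It follows that $J\ge\beta^2/2$ and $e^R\le2\lambda^2G/J\le G/4$. Both users miss their requirement, so this profile also satisfies (6) for the utilities (5). Here each user spends at least $2\lambda$ times as much power as in the first equilibrium.

### B. Hardness of finding an equilibrium

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that finding an $\varepsilon_0$-equilibrium with $N=2$ is PPAD-hard. This holds even under all of the following restrictions:*

1. *Every user has a rate requirement, and all channels, requirements, weights and budgets come from a fixed finite list.*
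2. *Every user has at most three usable subcarriers, and every subcarrier is usable by at most four users.*
3. *The equilibria are exactly the solutions of the hard-constrained game. In particular, every equilibrium meets every requirement.*

*Proof:* See Appendix C. ∎

*Remark 5.* These instances satisfy the bounds of Section III-B with a constant $L$ and $g_{uk}=\|\mathbf h_{uk}\|^2$. Hence no polynomial-time algorithm, distributed or centralized, extends Theorem 2 to two antennas unless all of PPAD can be solved in polynomial time.

*Remark 6.* The exact zeros in the construction are not essential. Since $\mathbf S_k\succeq\mathbf I$, perturbing all channel entries by at most $\theta\le1$ changes every loss by $\mathcal O(UK\theta)$. Hardness, at accuracy $\varepsilon_0/2$, therefore survives arbitrary perturbations of size $c/(UK)$ for a small constant $c>0$.

### C. Persistent outage under exponential learning

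Theorem 3 is conditional and does not rule out slow convergence. The next result is unconditional and concerns MXL with its prescribed initialization.

**Theorem 4.** *For every $D>0$, there is a static network with $N=2$, $K=3$ and seven users, of whom three have rate requirements, three are best-effort and one has no traffic ($\phi=0$), with the following properties.*

1. *Every equilibrium meets all three requirements.*
2. *If all users run (MXL) with any common $\eta\in(0,1]$, the powers do not converge. For each user with a requirement, the fraction $f(T)$ of frames $n\le T$ in which $R_u(n)\le R_u^*-D$ satisfies*
$$\limsup_{T\to\infty}f(T)\ge\tfrac14,\qquad \liminf_{T\to\infty}f(T)\ge\tfrac14\cdot3^{-6}.$$

*Proof:* See Appendix D. ∎

*Remark 7.* Every user in Theorem 4 has no regret, by [1, Theorem 1]. However, the weights and budgets in the construction do not depend on $D$. For large $D$, the time-averaged total loss under MXL therefore exceeds the total loss at every equilibrium by an arbitrarily large margin.

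## V. Conclusions

We examined whether a common receiver keeps power control well behaved once users have rate requirements. With one receive antenna it does, because an order structure replaces the missing potential. With two antennas, near–far resistance lets the MAC simulate logic circuits with feedback. Equilibria then become hard to find, and no-regret learning can cycle forever.

The negative results are worst-case statements. Their constants are far outside the physical range, and we do not claim that typical channels behave this way. On the positive side, Theorem 2 assumes synchronous updates and exact feedback. We do not know whether the unmodified (MXL) always converges when $N=1$.

## Appendix: Technical Proofs

Auxiliary symbols are local to each subsection. In Appendices A and B, users with no usable subcarrier are discarded, and we use the shares $x_{uk}=g_{uk}q_{uk}/S_k$. These satisfy

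$$\sum\nolimits_ux_{uk}=1-\frac1{S_k},\qquad R_u=-\sum\nolimits_k\log(1-x_{uk})\ge\sum\nolimits_kx_{uk}.\tag{9}$$

### A. One antenna: uniqueness

*Proof of Theorem 1:* Consider the bipartite graph of usable pairs. To a walk $u_0,k_1,u_1,\dots,k_m,u_m$ associate the product $\prod_ig_{u_ik_i}/g_{u_{i-1}k_i}$. We assume that:

- **(G1)** No cycle has product $1$.
- **(G2)** No path from $u$ to $v\ne u$ has product $\sigma_u/\sigma_v$, where $\sigma_u$ and $\sigma_v$ are positive slopes of affine pieces of $\phi_u$ and $\phi_v$.

A concave function has at most countably many such slopes, so these conditions exclude a null set of gains.

Given an equilibrium, let $m_u=\min_kS_k/g_{uk}$, and call an edge *tight* if it attains this minimum. The product along a tight walk from $u$ to $v$ is $m_u/m_v$. By (G1), the tight edges form a forest. By (6), only tight edges carry power, $q_{uk}=m_ux_{uk}$, and $\mu_u\le m_u$ with equality if $q_u\ne0$.

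Let $q$ and $q'$ be equilibria. Call an edge *up* if $x'_{uk}>x_{uk}$ and *down* if $x'_{uk}<x_{uk}$. We will use the following observation twice.

> **(O)** If user $u$ has an up edge and no down edge, and $m'_u\ge m_u$, then $m'_u=m_u$ and this number is the slope of an affine piece of $\phi_u$.

Indeed, the hypotheses give $R'_u>R_u$ and $\sum_kq'_{uk}>\sum_kq_{uk}$, so $\nu_u=0$. Concavity then gives

$$m'_u=\mu'_u\le\psi'_u\le\psi_u=\mu_u\le m_u .$$

Equality must hold throughout, so $\phi_u$ is affine on $[R_u,R'_u]$ with slope $m_u$.

*Step 1: $S_k'=S_k$ for all $k$.* Otherwise, after exchanging $q$ and $q'$ if necessary, $\theta=\max_kS'_k/S_k>1$. Let $\mathcal A$ be the set of maximizers. By (9), every $k\in\mathcal A$ has an up edge $(u,k)$. This edge is tight for $q'$, so $m'_u=\theta S_k/g_{uk}\ge\theta m_u$. By (O), user $u$ has a down edge $(u,l)$, which is tight for $q$. Therefore

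$$m'_u\le S'_l/g_{ul}\le\theta S_l/g_{ul}=\theta m_u\le m'_u .$$

Hence $l\in\mathcal A$, and $(u,l)$ is tight for $q'$. Repeating the argument from $l$ gives an infinite walk in the tight forest of $q'$. Its edges alternate between up and down, so it never backtracks. This is impossible in a finite forest.

*Step 2: $q'=q$.* The two equilibria now have the same numbers $m_u$ and the same tight forest. If $q'\ne q$, the up and down edges form a nonempty subforest, and some component of it has two leaves. By (9), no subcarrier is a leaf. So two distinct users $u$ and $v$ are leaves. By (O), with $q$ and $q'$ exchanged where necessary, $m_u$ and $m_v$ are slopes of affine pieces. The path from $u$ to $v$ contradicts (G2). ∎

### B. One antenna: convergence

*Proof of Theorem 2:* All norms are sup-norms, and sums run over usable pairs. Feasible profiles have $R_u\le\sum_kg_{uk}q_{uk}\le L^2$. The function $\pi_u$ is nonincreasing with values in $[\delta,2L]$. Its logarithm is $L/\delta^2$-Lipschitz and is constant for $R\ge L^2$.

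*Step 1: change of variables.* Put $\varrho=1-\gamma\tau$. The iterates of (DPR) can be written as $\log(q_{uk}/P_u)=c_{uk}+\alpha_u-\omega_k$, where initially $c_{uk}=-\log(1+K)$ and $\alpha=\omega=0$, and

$$\begin{aligned}
c_{uk}^+&=\varrho c_{uk}+\gamma\log g_{uk},\\
\omega_k^+&=\varrho\omega_k+\gamma\log S_k,\\
\alpha_u^+&=\min\Big\{\varrho\alpha_u+\gamma\log\pi_u(R_u),\ -\log\sum\nolimits_ke^{c^+_{uk}-\omega^+_k}\Big\}.
\end{aligned}$$

Write $\xi=(\alpha,\omega)$ and $\xi^+=F(\xi,c)$. This map is defined for all real $\xi$ and $c$.

*Step 2: contraction.* We claim that $F(\cdot,c)$ is nondecreasing.

First, $\omega_k^+$ is nondecreasing in $\alpha$, and $\partial\omega_k^+/\partial\omega_k=\varrho-\gamma\sum_ux_{uk}\ge0$. Consequently, the second term in the minimum is also nondecreasing in $\xi$.

Next, $R_u$ is nonincreasing in $\omega$ and in $\alpha_v$ for $v\ne u$, so the first term is nondecreasing in these variables. Finally, $\partial R_u/\partial\alpha_u=\sum_kx_{uk}\le R_u$. The slope of the first term in $\alpha_u$ is therefore at least $\varrho-\gamma L^3/\delta^2\ge0$, which proves the claim.

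Adding $t$ to every coordinate of $\xi$ leaves the powers unchanged, so

$$F(\xi+t\mathbf 1,c)=F(\xi,c)+\varrho t\mathbf 1 .$$

Together with monotonicity, this shows that $F(\cdot,c)$ is a $\varrho$-contraction (Blackwell's criterion [18]).

*Step 3: rate of convergence.* The derivatives of $R_u$ with respect to the entries of $c$ have absolute sum at most $2\sum_kx_{uk}\le2R_u$. Hence the first term in the minimum is $1$-Lipschitz in $c$. Also, $\omega^+$ is $\gamma$-Lipschitz in $c$, so $F$ is $2$-Lipschitz in $c$.

Let $c^*=\tau^{-1}\log g$, and let $\xi^*$ be the fixed point of $F(\cdot,c^*)$. Denote the initial distances from $c^*$ and $\xi^*$ by $b_0$ and $d_0$. After $n$ updates, $\|c-c^*\|=\varrho^nb_0$, and $d_n=\|\xi-\xi^*\|$ satisfies $d_{n+1}\le\varrho d_n+2\varrho^nb_0$. Thus

$$d_n\le\varrho^n(d_0+4nb_0).$$

Moreover, $d_0\le\|F(0,c^*)\|/(\gamma\tau)$, and both $b_0$ and $\|F(0,c^*)\|$ are $\mathcal O(\tau^{-1}\log(2LUK/\varepsilon))$. So the log-powers converge, and they stay within $d=\varepsilon/(8L^3)$ of their limit after $\mathcal O\big((\gamma\tau)^{-1}\log(2LUK/\varepsilon)\big)$ frames. This is within the stated bound.

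*Step 4: the limit $q^*$ is an $\varepsilon/2$-equilibrium.* Fix a user, drop its index, and put $t_k=q_k^*/P$. The fixed-point equation gives $\pi(R)a_k=\theta t_k^\tau$ for some $\theta\ge1$, with $\theta=1$ unless $\sum_kt_k=1$. If $\sum_kt_k=1$, then some $t_k\ge1/K$. In either case, $\theta\le2L^2K^\tau\le6L^2$.

Let $\tilde\ell$ be the loss obtained by replacing $\phi$ with

$$\tilde\phi(R)=\delta R+\delta^{-1}\int_R^{R+\delta}\phi .$$

On $[0,L^2]$, we have $\tilde\phi'=\pi$ and $0\le\tilde\phi-\phi\le2\delta L^2=\varepsilon/4$. For any unilateral deviation $q'$, convexity gives

$$\begin{aligned}
\tilde\ell(q^*)-\tilde\ell(q')&\le\sum\nolimits_k(1-\theta t_k^\tau)(q^*_k-q'_k)\\
&\le(\theta-1)\Big(P-\sum\nolimits_kq_k^*\Big)+\theta P\sum\nolimits_kt_k(1-t_k^\tau).
\end{aligned}$$

The first term vanishes. The second is at most

$$\theta P\tau\sum\nolimits_kt_k\log(1/t_k)\le6L^3\tau\log(1+K)=\varepsilon/4 .$$

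Returning to $\ell$ costs at most another $\varepsilon/4$.

*Step 5: nearby profiles.* Suppose that a feasible profile has log-powers within $d$ of those of $q^*$. Each user's total power differs by at most $Ld$. Each SINR differs by a factor of at most $e^{2d}$. The same is then true of each rate, so rates differ by at most $2dL^2$. Similarly, the rate of any fixed deviation differs by at most $dL^2$. The gain from a deviation therefore changes by at most $4L^3d=\varepsilon/2$. ∎

### C. Two antennas: hardness

An instance of Pure-Circuit is a circuit with cycles allowed, in which the nodes of each gate are distinct and every node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node so that:

- a NOT or NOR gate outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$;
- a PURIFY gate, which has one input and two outputs, has at least one output in $\{0,1\}$, and copies its input to both outputs if the input is in $\{0,1\}$.

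Finding a solution is PPAD-complete, even if every node is the input of exactly one gate [14, Corollary 2.3].

*Proof of Theorem 3:* Draw an arc from each input of a NOT or NOR gate to its output. For each PURIFY gate, add an auxiliary node with an arc from the input and arcs to both outputs. All in-degrees and out-degrees are then one or two. Put $(b_j,c_j)=(6,12)$ if node $j$ is the second output of a PURIFY gate, and $(b_j,c_j)=(2,5)$ otherwise.

Let $\beta=200$ and $G=10^9$, and give all users $P=\lambda=10^5$. For each node $j$, create a shared subcarrier $j$, a private subcarrier, and two users:

- User $w_j$ is the sensor on subcarrier $j$ and an input on every subcarrier $l$ with $j\to l$. Its requirement is $\log(1+G/6)$.
- User $v_j$ is the inverter on subcarrier $j$ and has channel $\mathbf e_1$ on the private subcarrier. Its requirement is $\log c_j$.

All other channels vanish, and $\zeta=0$. Let $q$ be an $\varepsilon_0$-equilibrium. Let $\bar q_u$ be the minimum-power water-filling allocation that meets the requirement of $u$ against the other users' powers in $q$. In this proof, $\mu_u$ denotes the level of $\bar q_u$, and $\mu_j=\mu_{w_j}$.

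*Step 1: users nearly water-fill.* Suppose that $\mu_u\le\lambda$ and that $\bar q_u$ respects the budget. As a function of the user's own powers, the loss is then at least

$$\sum\nolimits_kq_{uk}+\mu_u(R_u^*-R_u).$$

This separable convex function is minimized at $\bar q_u$, where it equals the loss. On a usable subcarrier, its second derivative is

$$\mu_ua_{uk}^2\ge\sigma:=G^{-1}(1+4GP)^{-2},$$

because $\mu_u\ge1/G$ and $\|\mathbf S_k\|\le1+4GP$. With $\delta=10^{-5}$ and $\varepsilon_0=\sigma\delta^2/2$, we obtain

$$|q_{uk}-\bar q_{uk}|\le\delta\quad\text{on every usable subcarrier.}\tag{10}$$

We now verify the supposition. The private subcarrier alone meets the requirement of $v_j$ at level $c_j$ and power $c_j-1$. So $\mu_{v_j}\le c_j$, (10) applies to $v_j$, and (7) gives $J_j\le1+12\beta^2<5\cdot10^5$. Subcarrier $j$ alone meets the requirement of $w_j$ at power $J_j/6$. Hence

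$$\mu_j\le J_j/6+J_j/G<10^5,\tag{11}$$

and (10) applies to $w_j$ as well.

The same argument with zero error shows that every equilibrium has $q=\bar q$. Conversely, if $q=\bar q$, these bounds on powers and levels hold and $q$ is an equilibrium. This proves restriction 3.

*Step 2: the sensors are nulled.* If $\mu_j\le1$, then $\bar q_{w_j}$ uses only subcarrier $j$, so $\bar z_j=J_j/6\ge1/6$. Otherwise, $\bar z_j\ge1-J_j/G>1/6$. In both cases $z_j\ge1/7$, and the error term in (8) is below $\kappa=3\cdot10^{-4}$.

Consider an input or the inverter on subcarrier $j$, with level $\mu$ and water-filling power $\bar q$ there. By (3) and (10), we have $1/a\ge\mu-\delta$, and also $1/a\le\mu+\delta$ if $\bar q>0$. Combining these bounds with (8) gives

$$s_j\ge\mu-\delta,\qquad\text{and}\qquad s_j\le\mu+0.1\ \text{ if }\bar q>0\text{ and }\mu\le12.\tag{12}$$

*Step 3: the gates.* Let $m_j=\max_{i\to j}\mu_i$. We claim that

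$$m_j\ge c_j+1\ \Rightarrow\ \mu_j\le1,\qquad\qquad m_j\le b_j\ \Rightarrow\ \mu_j\ge13.\tag{13}$$

If $m_j\ge c_j+1$, then $s_j>c_j+0.1$ by (12). Applying (12) to the inverter gives $\bar r_j=0$. So $J_j\le1+\beta^2\delta=1.4$, and (11) gives $\mu_j\le1$.

Now let $m_j\le b_j$, and suppose that $r_j<1/2$. If some input has $\bar q>0$, then $s_j\le b_j+0.1$ by (12). If none does, the same bound follows from $s_j\le1.5+2\delta$. By (12), $\mu_{v_j}\le b_j+0.2$.

The inverter's effective gain on subcarrier $j$ is at most $1+\kappa$, by (8) with its own power set to zero. Its water-filling allocation attains rate $\log c_j$, so

$$c_j\le\big(1+(1+\kappa)(0.5+\delta)\big)(b_j+0.2)<1.6\,(b_j+0.2).$$

This is false for both choices of $(b_j,c_j)$. Hence $r_j\ge1/2$ and $J_j\ge\beta^2/3$. If $\mu_j<13$, the rate of $\bar q_{w_j}$ would satisfy

$$e^R\le13^3\cdot3G/\beta^2<G/6,$$

which is a contradiction. This proves (13).

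*Step 4: decoding.* Assign $0$ to node $j$ if $\mu_j\le1$, assign $1$ if $\mu_j\ge13$, and assign $\bot$ otherwise. These tests take polynomial time, since they compare $\prod_k\max\{1,\mu\tilde g_{w_jk}\}$ at $\mu=1$ and $\mu=13$ with $1+G/6$.

By (13), all NOT and NOR gates are satisfied. A PURIFY gate negates an input in $\{0,1\}$ twice, and so copies it to both outputs. For an arbitrary input, the level of the auxiliary node is either at least $6$, in which case the first output is $0$, or at most $6$, in which case the second output is $1$. The assignment therefore solves the instance. ∎

### D. Two antennas: oscillation

We connect three gates in a ring. The user with no traffic serves only to break the symmetry of the initialization.

*Proof of Theorem 4:* Indices are taken modulo $3$. Set $\delta=10^{-4}$, $\rho=10^{-5}$, $\lambda=1/\rho$ and $P=6\lambda$. The users are as follows:

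- User $w_i$ is the sensor on subcarrier $i$ and the only input on subcarrier $i+1$. It has requirement $R^*=\log(1+G/6)$, weight $\lambda$ and budget $P$.
- User $v_i$ is the inverter on subcarrier $i$. It has $\phi(R)=2R$ and budget $\rho$.
- The seventh user has channel $e^{\Theta/2}\mathbf e_2$ on subcarrier $1$, budget $1$ and $\phi=0$. Its received power plays the role of $\zeta$.

All other channels vanish. Define

$$z_1=\frac1{12(1+P)},\quad \kappa_1=\log\frac P{z_1},\quad z_0=\frac P{1+3e^{\kappa_1+\lambda}},\quad J_+=12e^DP(1+P),\quad \beta^2=\frac{5J_+}\rho .$$

The constant $\Theta$ is chosen in Step 4, independently of $G$ and $\eta$. We then take

$$G\ge\max\big\{J_+,\ 1/z_1,\ 6(1+e^\Theta+\beta^2),\ \beta^2/(\rho z_0)\big\}.$$

Thus $J/G\le1/6$ always, and the error term in (8) is at most $\rho$ whenever $z\ge z_0$.

Call subcarrier $i$ *jammed* if $J_i\ge J_+$ and *clear* if $J_i\le2$. The rate of $w_i$ satisfies $e^R\le(1+Gz_i/J_i)(1+P)$. Consequently,

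$$\text{subcarrier $i$ is jammed}\ \Rightarrow\ R\le R^*-D,\qquad\qquad z_i\le z_1\ \Rightarrow\ R<R^*.\tag{14}$$

*Step 1: equilibria.* At an equilibrium, the seventh user is silent. The budgets of the sensors are slack, because each of their two powers is below $\lambda$. A sensor with level at most $1$ meets its requirement on its own subcarrier, and a sensor with a higher level has $z\ge5/6$. Hence every $z_i\ge1/6>z_0$.

Suppose that $w_i$ misses its requirement, so that its level is $\lambda$. By (6) and (8), the marginal rate of $v_{i+1}$ is at most $1/\lambda+\rho<1/2$. So $v_{i+1}$ is silent and $J_{i+1}=1$. The level of $w_{i+1}$ is then at most $1/6+1/G$: a higher level would exceed the requirement, which forces $\psi=0$. Thus $w_{i+1}$ meets its requirement and is silent on subcarrier $i+2$.

Since $2/(1+\rho)>1$, user $v_{i+2}$ now uses its full budget and jams subcarrier $i+2$. So $w_{i+2}$ misses its requirement. The previous paragraph, applied to $w_{i+2}$, shows that $w_i$ meets its requirement. This contradiction proves part 1.

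*Step 2: the scores of a sensor.* Fix a sensor. Let $A(n)$ and $B(n)$ be its scores on its own subcarrier and on the next one, and let $a_A$ and $a_B$ be the corresponding marginal rates. Its third score equals $-n$. The increments are

$$\Delta A=\psi a_A-1,\qquad \Delta B=\psi a_B-1,$$

with $\psi\in[0,\lambda]$, $a_A=1/(z+J/G)$ and $a_B\le1$.

Put $E(n)=\max\{B(n),0\}-A(n)$. By (MXL),

$$\frac P{1+3e^{\eta_nE(n)}}\le z(n+1)\le Pe^{-\eta_nE(n)}.$$

If $E(n)\ge\kappa_1/\eta_n$, then $z(n+1)\le z_1$. In that frame, $\psi=\lambda$ by (14) and $a_A\ge1\ge a_B$, so $E$ does not increase. In any other frame, $E$ increases by at most $\lambda$. By induction, $E(n)\le\kappa_1/\eta_n+\lambda$. It follows that, for all $n$,

$$z(n+1)\ge z_0,\qquad A(n)\ge-\kappa_1/\eta_n-\lambda .$$

All increments are therefore at most $M=\lceil\lambda/z_0\rceil$. We claim that $A(n),B(n)\le M^3$ for all $n$. This is immediate for $n\le M^2$. Suppose that it holds at some $n\ge M^2$, so that $\eta_nM\le1$. A score of at most $M^3-M$ cannot pass $M^3$ in one step. A score in $(M^3-M,M^3]$ receives power at least $P/(3+e)\ge\lambda$, so its next increment is nonpositive by (3). This proves the claim.

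In summary, there is an absolute constant $\kappa_2$ such that

$$|A(t)|\le\kappa_2/\eta_n,\qquad B(t)\le\kappa_2/\eta_n\qquad\text{for all }t\le n.\tag{15}$$

*Step 3: the scores of the inverters.* Let $C_i(n)$ be the score of $v_i$ on subcarrier $i$. Let $A$, $B$ and $a_B$ refer to $w_i$, and let $p$ be the power of $w_i$ on subcarrier $i+1$. By (8),

$$\frac2{1+p+\rho}-1\ \le\ \Delta C_{i+1}\ \le\ 2(a_B+\rho)-1\ \le\ 1+2\rho.\tag{16}$$

Suppose first that subcarrier $i$ is jammed in all frames of $(m,n]$. Then $\psi=\lambda$ in these frames, so

$$\lambda\sum_{m<t\le n}a_B(t)\le\sum_{t\le n}\psi(t)a_B(t)=B(n)+n\le n+\kappa_2/\eta_n .$$

By (16),

$$C_{i+1}(n)-C_{i+1}(m)\le-(n-m)+4\rho n+2\rho\kappa_2/\eta_n .$$

Suppose instead that subcarrier $i$ is clear in all frames of $(m,n]$. In such a frame, $\psi>0$ implies $R\le R^*$, hence $z\le1/3$ and $a_A\ge2$. So $\Delta B+1\le(\Delta A+1)/2$ in each of these frames. Summing and using (15) gives

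$$B(t)\le2\kappa_2/\eta_n-(t-m)/2\qquad\text{for }m\le t\le n.$$

Put $\kappa_3=4\kappa_2+2\log(P/\rho)$. Once $t-m\ge\kappa_3/\eta_n$, we have $p(t+1)\le Pe^{\eta_tB(t)}\le\rho$. By (16),

$$C_{i+1}(n)-C_{i+1}(m)\ge(n-m)-4\rho n-2(\kappa_3/\eta_n+1).$$

Note that $1\le1/\eta_n=n/(\eta\sqrt n)$. Let $n_0=\lceil(\Theta_0/\eta)^2\rceil$, where $\Theta_0$ is a large constant independent of $\eta$, $\Theta$ and $G$. For $n\ge n_0$ and $0\le m\le n$, the preceding bounds and (16) give

$$\big|C_{i+1}(n)-C_{i+1}(m)+\sigma(n-m)\big|\le\delta n.\tag{17}$$

Here $\sigma=1$ if subcarrier $i$ is jammed throughout $(m,n]$, and $\sigma=-1$ if it is clear throughout.

The scores in turn determine the state of the subcarriers. If $C_i(n)\ge0$, then $r_i(n+1)\ge\rho/4$. If $C_i(n)\le-\delta n$ and $n\ge n_0$, then $\beta^2r_i(n+1)\le\beta^2e^{-\delta\Theta_0}\le1/2$, provided that $\Theta_0$ is large enough. By (7), the following holds in frame $n+1$:

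$$\begin{aligned}
C_i(n)\ge0\ &\Rightarrow\ \text{subcarrier $i$ is jammed},\\
C_i(n)\le-\delta n,\ \ n\ge n_0,\ \ \zeta_i\le\tfrac12\ &\Rightarrow\ \text{subcarrier $i$ is clear}.
\end{aligned}\tag{18}$$

*Step 4: start-up.* We have $\zeta_2=\zeta_3=0$. All scores of the seventh user equal $-n$, so

$$\tfrac14e^{\Theta-\eta\sqrt n}\le\zeta_1(n+1)\le e^{\Theta-\eta\sqrt n}.$$

Put $n_1=\lfloor(\Theta-\log(4J_+))^2/\eta^2\rfloor$ and $n_2=\lceil(\Theta+1)^2/\eta^2\rceil$. Subcarrier $1$ is jammed up to frame $n_1$, and $\zeta_1\le1/2$ after frame $n_2$. Choose $\Theta$ so large that $n_0\le\delta n_1$ and $n_2\le(1+\delta)n_1$ for all $\eta\in(0,1]$.

We now apply (17) and (18) around the ring. For $n_0\le t\le n_1$, we have $C_2(t)\le-(1-\delta)t$. So subcarrier $2$ is clear on $(n_0,n_1]$, which gives $C_3(t)\ge(1-\delta)t-2n_0$ there. So subcarrier $3$ is jammed on $(3n_0,n_1]$, which gives $C_1(n_1)\le-(1-\delta)n_1+7n_0$. Between $n_1$ and $n_2$, each $C_i$ moves by at most $2\delta n_1$. Therefore

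$$C_1(n_2)\le-n_2/2,\qquad C_2(n_2)\le-n_2/2,\qquad C_3(n_2)\ge n_2/2.\tag{19}$$

*Step 5: the cycle.* For $\sigma=\pm1$, say that phase $(i,\sigma)$ starts at time $n\ge n_2$ if

$$\sigma C_i(n)\ge0.01n,\qquad \sigma C_{i+1}(n)\ge0.3n,\qquad \sigma C_{i+2}(n)\le-0.2n.$$

By (19), phase $(1,-1)$ starts at $n_2$. We claim that if phase $(i,\sigma)$ starts at $n$, then phase $(i+1,-\sigma)$ starts at some $n'\in[1.34n,3n]$, and $\sigma C_i(t)\ge\delta t$ throughout $[n,n']$.

The proof uses only two rules, which hold after time $n_2$ by (16)–(18). First, the bound (17) applies on any interval on which $\sigma C_i(t)\ge\delta t$. Second, $|C_i(t)-C_i(m)|\le t-m+\delta t$ always. Both rules are symmetric under rotation of the indices and a global change of sign, so we may take $(i,\sigma)=(1,1)$.

Put

$$x=C_2(n),\qquad d=3\delta n,\qquad m=n+\lfloor x-2d\rfloor,\qquad n'=n+\lceil x+0.04n\rceil .$$

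Since $0.3n\le x\le(1+2\rho)n$ and $n\ge1/\delta$, we have $1.34n\le n'\le x+1.041n\le3n$. In particular, $\delta t\le d$ for $t\le n'$.

We show by induction on $t\in[n,n']$ that $C_1(t)\ge d$ and $C_3(t)\le-d$. If this holds on $[n,t)$, then for all $t'\in[n,t]$,

$$C_1(t')\ge0.01n+(t'-n)-d,\qquad |C_2(t')-x+(t'-n)|\le d.$$

So $C_1(t)\ge d$, and $C_2\ge d$ up to time $\min\{t,m\}$. If $t\le m$, this gives $C_3(t)\le-0.2n+d$. If $t>m$, it gives

$$C_3(t)\le-0.2n-(m-n)+(t-m)+2d\le-x-0.15n,$$

because $m-n\ge x-3d$ and $t-m\le0.041n+3d$. This completes the induction.

At $t=n'$, using $x\ge0.3n$, these bounds yield

$$\begin{aligned}
-C_2(n')&\ge0.04n-d\ge0.01n',\\
-C_3(n')&\ge x+0.15n\ge0.3n',\\
C_1(n')&\ge x+0.04n\ge0.2n'.
\end{aligned}$$

Thus phase $(2,-1)$ starts at $n'$, as claimed.

The phases therefore run through all six pairs $(i,\sigma)$ cyclically. During phase $(i,1)$, subcarrier $i$ is jammed in every frame of $(n,n']$, and $n'-n>n'/4$. The end times of successive phases of this type differ by a factor of at most $3^6$. Together with (14), this gives both bounds on $f(T)$. Finally, $r_i\ge\rho/4$ during the phases $(i,1)$, while $r_i\to0$ along the phases $(i,-1)$. The powers therefore do not converge. ∎
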